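\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Superposition Principle for Cournot Mean Field Games\\ with Absorption and Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Cournot games of exhaustible resource extraction with linear demand in which producers leave the market when their reserves run out. Demand, discounting and the time horizon are driven by an arbitrary common noise; there is no idiosyncratic noise. We show that the unique square-integrable mean field equilibrium is a linear superposition of the optimal plans of a single monopolist, with explicit deterministic weights that do not depend on the noise. On almost every path, each producer runs out exactly when a monopolist with an explicitly given reserve does. For open-loop games with a general coercive interaction operator, including finite player and graphon games, such a superposition holds for all reserves and all markets if and only if the unconstrained one-period Cournot outputs of every group of producers are nonnegative. The condition covers all finite linear demand systems with gross substitutes, a dominant diagonal and a common choke price. In these systems producers drop out in the order of a Gittins index.
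\end{abstract}

\section{Introduction}

This paper solves a class of Cournot mean field games (MFGs) with exhaustible resources and common noise by reducing them to the control problem of one monopolist. In these games production cannot be negative, and a producer whose reserve reaches zero is absorbed there. When demand is random, so are the set of active producers, their exhaustion times and the distribution of the remaining reserves. One would therefore expect to need a master equation on a space of measures, or a continuum of coupled forward-backward equations on endogenous random time intervals. We show that for linear demand neither is necessary.

Oligopolies with fixed reserves were analyzed in a deterministic open-loop setting by Loury \cite{Loury}, and through Hamilton-Jacobi systems by Harris, Howison and Sircar \cite{HHS}. The mean field versions are due to Gu\'eant, Lasry and Lions \cite{GLL} and to Chan and Sircar \cite{CS}. With deterministic demand and nondegenerate idiosyncratic noise in the reserves, existence and uniqueness have been obtained by PDE methods \cite{CLT,GB}, and Graber and Sircar \cite{GS} have studied the master equation. These results give no formula for the equilibrium. Graber \cite{Graber} allows for common noise in a linear-quadratic model without the absorption constraint.

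Our starting point is the work of Graewe, Horst and Sircar \cite{GHS}. They solve the deterministic MFG with price $1-q-\varepsilon Q$, where $q$ is own production and $Q$ is mean production. If reserves have distribution $\mu$, their formula for the exhaustion time of a producer with reserve $x$ involves $\mu$ and $\varepsilon$ only through
\begin{equation}\label{psi}
\psi(x)=2x+\varepsilon\int (x\wedge y)\,\mu(dy).
\end{equation}
Their argument requires the terminal value of the adjoint process in closed form, and they leave the stochastic case open. Fu, Hager and Horst \cite{FHH1,FHH2} have adapted the method to liquidation games, again with deterministic coefficients. They note in \cite{FHH2} that a stochastic version of their analysis would lead to a fixed point problem for stopping times.

We allow the intercept and the slope of demand to be arbitrary adapted processes, subject to one integrability condition. Let $w_t(z)$ be the suitably normalized optimal production rate of a monopolist with initial reserve $z$. For every $\mu$ and every $\varepsilon>-2$ we prove that the equilibrium production rate is
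\begin{equation}\label{intro}
q^*_t(x)=\int_0^x(\partial_zw_t)(\psi(y))\,dy .
\end{equation}
Thus the barrel at depth $y$ of any reserve is sold exactly as the monopolist sells the barrel at depth $\psi(y)$. No fixed point problem remains, on finite, infinite or random horizons. The equilibrium value function is an explicit linear transform of the monopolist's value function.

We then determine how far this principle extends. We replace the mean by a general linear interaction for which the marginal revenue operator is coercive. This includes finite player games and dynamic graphon games; see \cite{CCGL} for static graphon games. The operator need not be symmetric, so the game need not have a potential. Our main result is that the equilibrium is a superposition of monopoly plans, for all reserves and with weights independent of demand, if and only if every group of producers has nonnegative outputs in its unconstrained one-period Cournot game. The weights come from a one-period game in which the reserves act as capacities. When goods are gross substitutes with a dominant diagonal, the condition holds and $\psi$ is replaced by a Gittins index \cite{Gittins}.

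The proof rests on a property of the monopolist that holds in every filtration: the optimal plan for a small reserve is the orthogonal projection of the optimal plan for any larger reserve onto the smaller budget set. We obtain it from a pathwise exchange argument, without adjoint processes. It yields an isometry that maps the one-period equilibrium to the dynamic one. Several ingredients have finite-dimensional precedents. Huang \cite{Huang} builds equilibria of certain routing games with affine delays by successive augmentation of flows. The orthogonality relation of Theorem \ref{thm:mon} is of the kind found by Burger et al.\ \cite{Burger} for nonlinear spectral decompositions. For matrices, our positivity condition appears in the work of Pang and Chandrasekaran \cite{PC} on linear complementarity problems.

Three restrictions apply throughout. Demand is linear with an intercept common to all producers. All noise is common, so the idiosyncratic reserve shocks of \cite{CS} are not covered. Strategies are adapted processes, which for finitely many players means open-loop equilibria. The monopoly problem itself need not have a closed-form solution, although we give a stochastic example in which it does.

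Section \ref{sec:mon} treats the monopolist and constructs the isometry. Section \ref{sec:game} solves the game, shows that the positivity condition is necessary, and computes the weights for mean field interaction and the exhaustion order for gross substitutes. It ends with three examples.

\section{The Monopoly Case}\label{sec:mon}

We work on a filtered probability space satisfying the usual conditions. A \emph{market} is a pair $(\alpha,\beta)$ of real progressively measurable processes with $\beta>0$ and $\E\int_0^\infty\alpha_t^2/\beta_t\,dt<\infty$. They are the discounted intercept and the discounted slope of inverse demand. Let $H$ be the Hilbert space of progressively measurable processes that are square integrable for the inner product
\[
\ip fg:=\E\int_0^\infty\beta_tf_tg_t\,dt,
\]
with norm $\|\cdot\|$, and put $a:=\alpha/\beta\in H$. The admissible production rates for a reserve $z\ge0$ form the set
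\[
C(z):=\Big\{h\in H:\ h\ge0,\ \int_0^\infty h_t\,dt\le z\ \text{ a.s.}\Big\}.
\]
It is convex, and closed by Fatou's lemma. We have $C(z)=zC(1)$ and $C(z)+C(z')\subset C(z+z')$. For $h\in C(z)$ the remaining reserve $z-\int_0^th_s\,ds$ is absorbed at zero. The first time at which it vanishes is the \emph{exhaustion time}, with $\inf\emptyset=\infty$.

\begin{remark}
A discount factor $D$, an intercept $A$, a slope $B$ and a horizon $T$, all random, correspond to $\alpha_t=D_tA_t\one_{\{t\le T\}}$ and $\beta_t=D_tB_t$. Suppose in addition that remaining reserves are revised in proportion to a positive process $R$ with $R_0=1$. Measuring production in units of $R_t$ then multiplies $\alpha$ by $R$ and $\beta$ by $R^2$. The model of \cite{GHS} is $\alpha_t=e^{-rt}\one_{\{t\le T\}}$, $\beta_t=e^{-rt}$.
\end{remark}

The monopolist's value function is
\[
V(z):=\max_{h\in C(z)}\E\int_0^\infty h_t\big(\alpha_t-\tfrac12\beta_th_t\big)dt=\max_{h\in C(z)}\Big\{\ip ah-\tfrac12\|h\|^2\Big\}.
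\]
The factor $\frac12$ is a normalization. The unique maximizer $w(z)$ is the projection of $a$ onto $C(z)$, and we denote its exhaustion time by $\tau(z)$. With $\Phi(h):=\|a-h\|^2$, every $h\in C(z)$ satisfies
\begin{equation}\label{proj}
\ip{a-w(z)}{h-w(z)}\le0,\qquad \Phi(h)\ge\Phi(w(z))+\|h-w(z)\|^2 .
\end{equation}

We compare different reserves by letting two producers exchange their production rates on an adapted set of times.

\begin{lemma}\label{lem:swap}
Let $0\le z<z'$, $h\in C(z)$ and $h'\in C(z')$. There is $g\in C(z'-z)$ such that $h'-g\in C(z)$ and
\[
\Phi(h+g)+\Phi(h'-g)=\Phi(h)+\Phi(h').
\]
\end{lemma}

\begin{proof}
Put $\Delta:=z'-z$, $D_t:=\int_0^t(h'_s-h_s)\,ds$ and $M_t:=\max_{s\le t}D_s$. Define the progressively measurable process
\[
g_t:=(h'_t-h_t)^+\one_{\{D_t=M_t<\Delta\}}.
\]
The paths of $M$ are nondecreasing and absolutely continuous. We have $\dot M=0$ on the open set $\{D<M\}$ and $\dot M=\dot D$ a.e.\ on $\{D=M\}$. Hence $\int_0^tg_s\,ds=M_t\wedge\Delta$, and $g\in C(\Delta)$.

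At every $(t,\omega)$ the pair $(h+g,h'-g)$ equals $(h,h')$ or $(h',h)$. This gives the identity for $\Phi$ and shows that $h'-g\ge0$. If $M_\infty\ge\Delta$, then $\int_0^\infty(h'-g)\,dt\le z'-\Delta=z$. Otherwise $\int_0^\infty g\,dt=M_\infty\ge D_\infty$, so that $\int_0^\infty(h'-g)\,dt\le\int_0^\infty h\,dt\le z$.
\end{proof}

\begin{proposition}\label{prop:nested}
Let $0\le z<z'$. Then
\begin{itemize}
\item[(a)] $w(z')-w(z)\in C(z'-z)$;
\item[(b)] $\ip{w(z')-w(z)}{h-w(z)}\le0$ for all $h\in C(z)$. That is, $w(z)$ is the projection of $w(z')$ onto $C(z)$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $w=w(z)$ and $w'=w(z')$. For (a), apply Lemma \ref{lem:swap} to $w$ and $w'$. Since $\Phi(w'-g)\ge\Phi(w)$, we get $\Phi(w+g)\le\Phi(w')$. As $w+g\in C(z')$, uniqueness gives $w+g=w'$.

For (b), put $k:=h-w$. For $\delta\in(0,1]$ apply the lemma to $w+\delta k\in C(z)$ and $w'$, and call the resulting process $g_\delta$. From $\Phi(w'-g_\delta)\ge\Phi(w)$ we obtain
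\begin{equation}\label{swapineq}
\Phi(w+g_\delta+\delta k)-\Phi(w')\le\Phi(w+\delta k)-\Phi(w).
\end{equation}
The right-hand side tends to zero with $\delta$, and $w+g_\delta+\delta k\in C(z')$. By \eqref{proj}, $g_\delta\to w'-w$ in $H$. Moreover $w+g_\delta\in C(z')$, so \eqref{swapineq} remains true with $\Phi(w+g_\delta)$ in place of $\Phi(w')$. Expanding the squares in that inequality leaves $2\delta\ip{g_\delta}{k}\le0$. Dividing by $\delta$ and letting $\delta\downarrow0$ proves (b).
\end{proof}

By (a), the derivative $m(z)=\partial_zw(z)$ is an admissible plan for one unit of the resource. It describes when the barrel at depth $z$ is sold. Part (b) determines all inner products between these plans.

\begin{theorem}\label{thm:mon}
In every market there are a jointly measurable family $m(z)\in C(1)$, $z>0$, a set $\mathcal Z\subset(0,\infty)$ of full Lebesgue measure and a nonnegative measure $\nu$ on $(0,\infty)$ such that
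\begin{equation}\label{decomp}
w(z)=\int_0^zm(y)\,dy,\qquad a^+=\int_0^\infty m(y)\,dy\qquad dt\otimes d\PP\text{-a.e.},
\end{equation}
and, for all $y\le z$ in $\mathcal Z$ and all $h\in C(1)$,
\begin{equation}\label{orth}
\ip{m(z)}{h}\le\ip{m(z)}{m(y)}=\nu((z,\infty)).
\end{equation}
Moreover $\nu=V'''$ in the sense of distributions on $(0,\infty)$.
\end{theorem}

\begin{proof}
Let $0<z<z'$ and $\lambda:=z'/z$. Test the first inequality in \eqref{proj} for $w=w(z)$ with $w'/\lambda$, and for $w'=w(z')$ with $\lambda w$. Multiplying the former by $\lambda$ and adding gives $\ip{w'-w}{w'-\lambda w}\le0$. Hence $\|w'-w\|\le(\lambda-1)\|w\|$.

The map $z\mapsto w(z)$ is therefore locally Lipschitz on $(0,\infty)$ with values in a Hilbert space. It is differentiable on a Borel set $\mathcal Z$ of full measure, and its increments are Bochner integrals of its derivative $m$. By Proposition \ref{prop:nested}(a), $m(z)\in C(1)$. We set $m=0$ off $\mathcal Z$ and take a nonnegative jointly measurable version, for which the integrals can be computed pointwise.

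We have $w(z)\le a^+$, because $w(z)\wedge a^+$ is admissible and no further from $a$. As $z\downarrow0$, $w(z)$ decreases to a process with zero time integral, that is, to zero. The processes $h_n:=(a^+\wedge n)\one_{\{t\le n\}}$ belong to $C(n^2)$ and converge to $a^+$, so
\[
\|a^+-w(n^2)\|^2+\|a^-\|^2=\Phi(w(n^2))\le\Phi(h_n)\to\|a^-\|^2 .
\]
Now \eqref{decomp} follows by monotone convergence.

Fix $z\in\mathcal Z$ and put $\sigma(z):=\ip{m(z)}{w(z)}/z$. Dividing Proposition \ref{prop:nested}(b) by $z'-z$ and letting $z'\downarrow z$ shows that $\ip{m(z)}{h}\le\sigma(z)$ for all $h\in C(1)$. For $0<y<z$ this and Proposition \ref{prop:nested}(a) give
\[
\ip{m(z)}{w(y)}\le y\,\sigma(z),\qquad\ip{m(z)}{w(z)-w(y)}\le(z-y)\,\sigma(z).
\]
The sum of these inequalities is an equality, so $\ip{m(z)}{w(y)}=y\,\sigma(z)$ for $0<y\le z$. Differentiating in $y$, from the left at $y=z$, yields $\ip{m(z)}{m(y)}=\sigma(z)$ for all $y\le z$ in $\mathcal Z$.

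In particular $\sigma(z)=\|m(z)\|^2$, and by the Cauchy-Schwarz inequality $\sigma$ is nonincreasing on $\mathcal Z$. Since $m(y)$ vanishes on $\{a\le0\}$, we have for $y\in\mathcal Z$
\[
V'(y)=\ip{a-w(y)}{m(y)}=\ip{a^+-w(y)}{m(y)}=\int_y^\infty\sigma(z)\,dz .
\]
Thus $\sigma$ tends to zero at infinity and $V''=-\sigma$. After removing countably many points from $\mathcal Z$, we have $\sigma(z)=\nu((z,\infty))$ with $\nu=V'''$.
\end{proof}

Let $\mathcal M$ be the class of nondecreasing, locally absolutely continuous functions $F$ on $[0,\infty)$ with $F(0)=0$. For $F\in\mathcal M$ we define the superposition
\[
W[F]_t:=\int_0^\infty F'(z)\,m_t(z)\,dz .
\]
The next result says that $W$ is an isometry from $\mathcal M\cap L^2(\nu)$ into $H$ that respects budget constraints.

\begin{corollary}\label{cor:iso}
Let $F,\tilde F\in\mathcal M$, $x\ge0$ and $h\in C(x)$. Then $\int_0^\infty W[F]_t\,dt\le F(\infty)$ a.s., and, with values in $[0,\infty]$,
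\begin{equation}\label{iso}
\ip{W[F]}{W[\tilde F]}=\int F\tilde F\,d\nu,\qquad \ip{W[F]}{h}\le \int xF\,d\nu .
\end{equation}
\end{corollary}

\begin{proof}
All integrands are nonnegative, so Tonelli's theorem applies. The first claim follows from $m(z)\in C(1)$. By \eqref{orth}, the first inner product equals $\iint F'(y)\tilde F'(z)\,\nu((y\vee z,\infty))\,dy\,dz$, and the second is at most $x\int F'(z)\,\nu((z,\infty))\,dz$. Integrating with respect to $\nu$ last gives \eqref{iso}.
\end{proof}

\section{The Mean Field Game}\label{sec:game}

We use one formulation for mean field, graphon and finite player games. Producers have types $\theta$ in a finite measure space $(\Theta,\pi)$. We write $(\cdot,\cdot)_\pi$ and $|\cdot|_\pi$ for the inner product and norm of $L^2(\pi)$. Initial reserves are given by a measurable function $x:\Theta\to[0,\infty)$, which need not be integrable.

A \emph{profile} is a jointly measurable family $q(\theta)\in C(x(\theta))$ with $\int\|q(\theta)\|^2\pi(d\theta)<\infty$. Against a profile $q$, a producer of type $\theta$ who produces at rate $h$ receives the discounted price
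\[
\alpha_t-\beta_t\big(b(\theta)h_t+(Gq_t)(\theta)\big).
\]
Here $b>0$ is bounded and measurable, and $G$ is a bounded linear operator on $L^2(\pi)$ applied at each $(t,\omega)$. Her payoff is
\[
J_\theta(h;q):=\ip{a-Gq(\theta)}{h}-b(\theta)\|h\|^2 .
\]
A profile $q$ is an \emph{equilibrium} if $q(\theta)$ maximizes $J_\theta(\cdot\,;q)$ over $C(x(\theta))$ for $\pi$-a.e.\ $\theta$.

The classical MFG has $\Theta=[0,\infty)$, $\pi=\mu$, $x(\theta)=\theta$, $b=1$ and $Gf=\varepsilon\int f\,d\mu$. In a graphon game $G$ is an integral operator. In an $N$-player game $\Theta=\{1,\dots,N\}$, $G$ is a matrix with zero diagonal, and $\pi$ is any vector of positive weights. Marginal revenues are governed by the operator
\[
K:=2b+G.
\]

\begin{assumption}\label{a1}
There is $\kappa>0$ such that $(Kf,f)_\pi\ge\kappa|f|_\pi^2$ for all $f\in L^2(\pi)$.
\end{assumption}

This assumption is in force from now on. We put $L:=|1|_\pi/\kappa$.

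\subsection{The best response}

The payoff $J_\theta(\cdot\,;q)$ is concave, with gradient $a-Kq(\theta)$ at $q(\theta)$. Hence a profile $q$ is an equilibrium if and only if, for a.e.\ $\theta$,
\begin{equation}\label{VI}
\ip{a-Kq(\theta)}{h-q(\theta)}\le0\qquad\text{for all }h\in C(x(\theta)).
\end{equation}

\begin{lemma}\label{lem:unique}
There is at most one equilibrium.
\end{lemma}

\begin{proof}
Let $d$ be the difference of two equilibria. Test \eqref{VI} for each of them with the other, add, and integrate over $\theta$. This gives $\E\int_0^\infty\beta_t(Kd_t,d_t)_\pi\,dt\le0$, so $d=0$.
\end{proof}

\subsubsection{Heuristics}

The following formal argument explains the solution and is not used in the proofs. In the classical MFG the maximum principle suggests that $2\beta q(x)=(\alpha-\varepsilon\beta Q-Y(x))^+$, where $Y(x)$ is a martingale until exhaustion. If producer $x$ is active, a producer $y>x$ should be active too. Then $2\beta(q(y)-q(x))=Y(x)-Y(y)$ is a martingale, so the excess production of larger competitors can be moved into the adjoint process. What remains is
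\[
\beta\Big(2q(x)+\varepsilon\int q(x)\wedge q(y)\,\mu(dy)\Big)=\alpha-\text{martingale}.
\]
This is the first-order condition of a monopolist. If reserves are exhausted, the bracket has time integral $\psi(x)$, so it should equal $w(\psi(x))$. Differentiation in $x$ leads to \eqref{intro}.

The number $\psi(x)$ is also the demand level at which a producer with capacity $x$ becomes constrained in the one-period game. This interpretation makes sense for every $K$.

\subsubsection{The one-period game}

We use the theorem of Lions and Stampacchia \cite{LS}. It states that for a bounded coercive operator $K$, a nonempty closed convex set $\mathcal C\subset L^2(\pi)$ and $g\in L^2(\pi)$, there is a unique $u\in\mathcal C$ with $(g-Ku,f-u)_\pi\le0$ for all $f\in\mathcal C$.

In particular, for each measurable $A\subset\Theta$ there is a unique $e_A\in L^2(\pi)$ with
\[
e_A=0\ \text{ off }A,\qquad Ke_A=1\ \text{ on }A .
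\]
These are the one-period Cournot outputs when the intercept is one, only the group $A$ is present, and no constraints are imposed.

\begin{assumption}\label{a2}
For every measurable $A\subset\Theta$ we have $e_A\ge0$.
\end{assumption}

We say that the assumption holds \emph{strictly} if $e_A>0$ a.e.\ on $A$ for every $A$. In the language of potential theory, $e_A$ is the equilibrium charge of $A$, and the next lemma is a maximum principle for its potential.

\begin{lemma}\label{lem:max}
Under Assumption \ref{a2}, $Ke_A\le1$ for every measurable $A$.
\end{lemma}

\begin{proof}
Let $E:=\{Ke_A>1\}\setminus A$ and $f:=e_{A\cup E}-e_A$. Then $f=0$ off $A\cup E$ and $Kf=0$ on $A$. On $E$ we have $f\ge0$ and $Kf<0$. Hence $(Kf,f)_\pi\le0$, so $f=0$. Since $Kf<0$ on $E$, the set $E$ is null.
\end{proof}

For $z\ge0$ let $u(z)$ be the solution of the variational inequality with $g=z$ and $\mathcal C=\{f\in L^2(\pi):f\le x\}$, and put $\rho(z):=z-Ku(z)$. The variational inequality is equivalent to
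\begin{equation}\label{compl}
u(z)\le x,\qquad\rho(z)\ge0,\qquad\rho(z)\,(x-u(z))=0 .
\end{equation}
Indeed, testing with $u-f$ for $f\ge0$ and with $u+(x-u)\wedge1$ gives \eqref{compl}, and the converse is immediate. We have $u(0)=0$, and coercivity gives $|u(z')-u(z)|_\pi\le L|z'-z|$.

Consequently $u(z)=\int_0^zs(y)\,dy$ and $\rho(z)=\int_0^z(1-Ks(y))\,dy$, where $|s(y)|_\pi\le L$. We choose jointly measurable versions of $s$ and $Ks$, and use these integrals to define $u(z,\theta)$ and $\rho(z,\theta)$. For a.e.\ $\theta$ both are locally absolutely continuous in $z$, and \eqref{compl} holds for all $z$ by continuity. The \emph{index} of type $\theta$ is
\[
\zeta(\theta):=\inf\{z\ge0:\ u(z,\theta)=x(\theta)\}.
\]

\begin{proposition}\label{prop:static}
Under Assumption \ref{a2}, for a.e.\ $\theta$ the functions $u(\cdot,\theta)$ and $\rho(\cdot,\theta)$ belong to $\mathcal M$ and $\zeta(\theta)<\infty$. Moreover $s(z)=e_{\{\zeta>z\}}$ for a.e.\ $z$.
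\end{proposition}

\begin{proof}
The derivative of an absolutely continuous function vanishes a.e.\ on each level set. Hence $s=0$ a.e.\ on $\{u=x\}$. Likewise $Ks=1$ a.e.\ on $\{\rho=0\}$, which contains $\{u<x\}$. By Fubini's theorem, $s(z)=e_{\{u(z)<x\}}$ for a.e.\ $z$. Assumption \ref{a2} and Lemma \ref{lem:max} give $s\ge0$ and $1-Ks\ge0$. This proves monotonicity, and therefore $\{u(z)<x\}=\{\zeta>z\}$.

The sequence $u(n)/n$ is bounded in $L^2(\pi)$ and tends to zero a.e., because $0\le u(n)\le x$. It therefore tends to zero weakly, and so does $Ku(n)/n$. The latter equals one on $\{\zeta=\infty\}$, so this set is null.
\end{proof}

Thus $u(z)$ is the one-period Cournot equilibrium with intercept $z$ and capacities $x$, and $\rho(z)$ is the shadow price of capacity. None of $u$, $s$ and $\zeta$ depends on the market $(\alpha,\beta)$.

\subsection{Solution to the game}

\subsubsection{Verification}

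\begin{theorem}[Superposition principle]\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold. For all reserves $x$ and in every market, the unique equilibrium is
\begin{equation}\label{main}
q^*_t(\theta)=W[u(\cdot,\theta)]_t=\int_0^{\zeta(\theta)}s(z,\theta)\,m_t(z)\,dz .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{decomp}, for a.e.\ $(t,\omega)$ we have $\int_0^\infty|s(z)|_\pi\,m_t(z)\,dz\le La_t^+$. Hence $q^*_t=\int s(z)m_t(z)\,dz$ is a Bochner integral in $L^2(\pi)$, and $\int\|q^*(\theta)\|^2\pi(d\theta)\le L^2\|a\|^2$. Since $u\le x$, Corollary \ref{cor:iso} gives $q^*(\theta)\in C(x(\theta))$ for a.e.\ $\theta$. So $q^*$ is a profile.

The operator $K$ commutes with the Bochner integral. Using \eqref{decomp} again,
\begin{equation}\label{MR}
a-Kq^*(\theta)=\int_0^\infty\big(1-Ks(z)\big)(\theta)\,m(z)\,dz-a^-=W[\rho(\cdot,\theta)]-a^- .
\end{equation}
Fix $\theta$ outside a null set, suppress it from the notation, and let $h\in C(x)$. The functions $u$ and $\rho$ belong to $\mathcal M$, and $x\rho=u\rho$ by \eqref{compl}. Therefore \eqref{iso} gives
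\[
\ip{W[\rho]}{h}\le\int x\rho\,d\nu=\int u\rho\,d\nu=\ip{W[\rho]}{q^*}.
\]
Also $\ip{a^-}{h}\ge0=\ip{a^-}{q^*}$, because $q^*$ vanishes on $\{a\le0\}$. Together with \eqref{MR} this proves \eqref{VI}. Uniqueness is Lemma \ref{lem:unique}.
\end{proof}

Payoffs and exhaustion times can now be read off. Let
\[
\Pi(z,\theta):=u(z,\theta)\big(z-b(\theta)u(z,\theta)-Gu(z)(\theta)\big)=(u\rho+bu^2)(z,\theta)
\]
be the profit of type $\theta$ in the one-period game.

\begin{corollary}\label{cor:main}
Under Assumptions \ref{a1} and \ref{a2} the following hold for a.e.\ $\theta$.
\begin{itemize}
\item[(a)] The equilibrium payoff is $\int\Pi(z,\theta)\,\nu(dz)$, where $\nu=V'''$.
\item[(b)] If Assumption \ref{a2} holds strictly, the exhaustion time of type $\theta$ is a.s.\ equal to $\tau(\zeta(\theta))$, and $\{q^*(\theta)>0\}=\{w(\zeta(\theta))>0\}$ up to a $dt\otimes d\PP$-null set.
\end{itemize}
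\end{corollary}

\begin{proof}
The payoff is $\ip{a-Kq^*}{q^*}+b\|q^*\|^2$, so (a) follows from \eqref{MR} and \eqref{iso}.

For (b), put $R_t(z):=1-\int_0^tm_{t'}(z)\,dt'\ge0$. At time $t$ the remaining reserves of type $\theta$ and of the monopolist with initial reserve $\zeta(\theta)$ are
\[
\int_0^{\zeta(\theta)}s(z,\theta)R_t(z)\,dz\qquad\text{and}\qquad\int_0^{\zeta(\theta)}R_t(z)\,dz .
\]
By strictness, $s(\cdot,\theta)>0$ a.e.\ on $(0,\zeta(\theta))$, so the two integrals vanish at the same times. The same argument with $m$ in place of $R$ applies to the production rates.
\end{proof}

By (a), two markets with the same monopoly value function give the same equilibrium payoffs in all these games. In the situation of (b), producers drop out in the order of the deterministic index $\zeta$, with ties allowed, since $\tau$ is nondecreasing by Proposition \ref{prop:nested}(a). Temporary shutdowns follow the same order.

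\subsubsection{Necessity of the positivity condition}

Assumption \ref{a2} cannot be weakened, even if signed weights are allowed and only very simple markets are considered. A \emph{two-period market} is one with $\beta=1$ and $\alpha=a_1\one_{[0,1)}+a_2\one_{[1,2)}$ for constants $a_1\ge a_2\ge0$.

\begin{theorem}\label{thm:iff}
Under Assumption \ref{a1} the following are equivalent.
\begin{itemize}
\item[(i)] Assumption \ref{a2} holds.
\item[(ii)] For all reserves $x$ there is a locally integrable $s:[0,\infty)\to L^2(\pi)$ such that $\int_0^\infty s(z)m(z)\,dz$ is an equilibrium in every market.
\item[(iii)] Statement (ii) holds with ``every market'' replaced by ``every two-period market''.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} it remains to show that (iii) implies (i). Fix $A$, take $x=\one_A$, and let $s$ be given by (iii). Put $F(z):=\int_0^zs(y)\,dy$ and $\Gamma(z):=z-KF(z)$.

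For $0\le y\le z$ consider the market with $a_1=(z+y)/2$ and $a_2=(z-y)/2$. The monopolist's plans have the form $(a-\lambda)^+$ with a constant $\lambda\ge0$. Hence $m$ equals $\one_{[0,1)}$ at depths below $y$, equals $\frac12\one_{[0,2)}$ at depths between $y$ and $z$, and vanishes beyond $z$. In the first and second period the equilibrium rates and marginal revenues are therefore
\begin{equation}\label{two}
\tfrac12\big(F(z)\pm F(y)\big)\qquad\text{and}\qquad\tfrac12\big(\Gamma(z)\pm\Gamma(y)\big).
\end{equation}
Admissibility gives $0\le F(y)\le F(z)\le\one_A$.

Take $y=z$ and test \eqref{VI} with $h=0$ and with $h=x\one_{[0,1)}$. This gives $\Gamma(z)F(z)\ge0$ and $\Gamma(z)(x-F(z))\le0$. Integrating over $\Theta$ yields
\[
|F(z)|_\pi\le Lz,\qquad z\int(x-F(z))\,d\pi\le\|K\|\,\pi(\Theta).
\]
In particular $F(n)\uparrow\one_A$ a.e.\ as $n\to\infty$.

Now fix $y>0$ and let $E_y:=\{F(y)=1\}$, so that $\pi(E_y)\le L^2y^2$. For a.e.\ $\theta\in A\setminus E_y$ there is an integer $n>y$ with $F(n)(\theta)>F(y)(\theta)$. In the market with parameters $(y,n)$ this type produces in both periods. She can shift a small quantity in either direction, so her two marginal revenues agree. By \eqref{two}, $\Gamma(y)(\theta)=0$.

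Thus $f_y:=F(y)/y$ is nonnegative, vanishes off $A$, satisfies $|f_y|_\pi\le L$, and solves $Kf_y=1$ on $A\setminus E_y$. Let $f$ be a weak limit of $f_y$ along a sequence $y\downarrow0$. Then $f\ge0$ and $f=0$ off $A$. For every $g\in L^2(\pi)$ that vanishes off $A$,
\[
(Kf_y-1,g)_\pi=(Kf_y-1,g\one_{E_y})_\pi\to0 .
\]
Hence $Kf=1$ on $A$, and $e_A=f\ge0$.
\end{proof}

\begin{remark}
Assumption \ref{a2} does not follow from Assumption \ref{a1}. Take four firms with $b=1$ and $G_{1j}=G_{j1}=\frac34$ for $j=2,3,4$, all other entries being zero. Then $K$ is symmetric and positive definite, but $e_\Theta(1)=-\frac4{37}$.
\end{remark}

\subsubsection{Mean field interaction}

Let $\mu$ be any probability measure on $[0,\infty)$, let $S_\mu(y):=\mu((y,\infty))$, and let $\varepsilon>-2$. The function $\psi$ in \eqref{psi} has derivative $2+\varepsilon S_\mu$ a.e., so it is an increasing bi-Lipschitz bijection of $[0,\infty)$. We denote its inverse by $\chi$.

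\begin{theorem}\label{thm:mfg}
For such $\mu$ and $\varepsilon$, the classical MFG has a unique equilibrium in every market. Individual and mean production are
\[
q^*_t(x)=\int_0^xm_t(\psi(y))\,dy,\qquad Q^*_t=\int_0^\infty S_\mu(y)\,m_t(\psi(y))\,dy .
\]
For every $x\ge0$ the plan $q^*(x)$ is the best response to $Q^*$. Its exhaustion time is a.s.\ $\tau(\psi(x))$, and its payoff is
\begin{equation}\label{master}
U(x,\mu)=\int\Big[\chi(z)^2-\big((\chi(z)-x)^+\big)^2\Big]\,V'''(dz).
\end{equation}
\end{theorem}

\begin{proof}
Here $Kf=2f+\varepsilon\int f\,d\mu$, so Assumption \ref{a1} holds with $\kappa=2\wedge(2+\varepsilon)$. Since $e_A=\one_A/(2+\varepsilon\mu(A))$, Assumption \ref{a2} holds strictly. The identity $\psi(\chi(z))=z$ shows that
\[
u(z,x)=x\wedge\chi(z),\qquad\rho(z,x)=2(\chi(z)-x)^+
\]
solve \eqref{compl}. Hence $\zeta=\psi$ and $s(z,x)=\chi'(z)\one_{\{z<\psi(x)\}}$. Substituting $z=\psi(y)$ in \eqref{main} gives $q^*$, and integration against $\mu$ gives $Q^*$.

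For every $x\ge0$ the functions $u(\cdot,x)$ and $\rho(\cdot,x)$ belong to $\mathcal M$, and \eqref{MR} holds with $Kq^*(x)=2q^*(x)+\varepsilon Q^*$. So the proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main} apply to every $x$. Finally, $u\rho+u^2$ is the integrand in \eqref{master}.
\end{proof}

Formula \eqref{master} gives the equilibrium value as a function of the distribution of reserves, which is the object one would otherwise seek through a master equation. The noise enters only through $V$, and the population only through $\chi$.

Two pathwise consequences follow. First, the plan $q^*(x)$ depends only on the restriction of $\mu$ to $[0,x)$, so it does not matter to a producer's plan how large her larger competitors are. Second, for $\varepsilon\ge0$ a mean-preserving spread of $\mu$ lowers $\psi$, because $x\wedge y$ is concave in $y$. A producer with a given reserve then runs out no later than before, almost surely.

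\subsubsection{Gross substitutes and Gittins indices}

Suppose now that
\begin{equation}\label{green}
Kf=(I-P)^{-1}(cf).
\end{equation}
Here $c$ is a measurable function bounded between positive constants, and $P$ is a sub-Markov kernel on $\Theta$ that acts as a bounded operator on $L^2(\pi)$ with spectral radius less than one. Let $(\xi_n)$ be the Markov chain with kernel $P$, and let $\ell\ge1$ be the step at which it is killed. Since $\sum_nP^n1\in L^2(\pi)$, $\ell$ is finite a.s.\ for a.e.\ starting point.

\begin{theorem}\label{thm:gittins}
Let Assumption \ref{a1} and \eqref{green} hold. Then Assumption \ref{a2} holds, and it holds strictly if $P1<1$. For a.e.\ $\theta$ with $x(\theta)>0$,
\begin{equation}\label{gittins}
\zeta(\theta)=\inf_{1\le\eta\le\ell}\frac{\E_\theta\big[\sum_{n<\eta}(cx)(\xi_n)\big]}{\PP_\theta(\eta=\ell)},
\end{equation}
where $\eta$ ranges over stopping times of the chain.
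\end{theorem}

\begin{proof}
By \eqref{green}, $Kf=g$ is equivalent to $cf=g-Pg$. Let $p_A$ be the probability that the chain ever visits $A$. Then $p_A=1$ on $A$ and $p_A=Pp_A$ off $A$. Hence
\[
e_A=\one_A(1-Pp_A)/c\ \ge\ \one_A(1-P1)/c,
\]
which proves the first claim.

For the index we follow Whittle's retirement argument \cite{Whittle}. For $z\ge0$ let
\[
v(\theta):=\inf_{0\le\eta\le\ell}\E_\theta\Big[\sum_{n<\eta}(cx)(\xi_n)+z\one_{\{\eta<\ell\}}\Big]\in[0,z].
\]
The Bellman equation of this stopping problem is $v=z\wedge(cx+Pv)$, where $cx+Pv$ is the infimum over $\eta\ge1$. Put $f:=(v-Pv)/c$. Then $f\le x$ and $Kf=v\le z$. Moreover $f<x$ holds exactly where $cx+Pv>z$, and there $Kf=z$. By \eqref{compl}, $f=u(z)$. Consequently $\zeta(\theta)>z$ if and only if
\[
\inf_{1\le\eta\le\ell}\Big\{\E_\theta\Big[\sum_{n<\eta}(cx)(\xi_n)\Big]-z\,\PP_\theta(\eta=\ell)\Big\}>0,
\]
for a.e.\ $\theta$ and all rational $z\ge0$. Let $\gamma$ be the right-hand side of \eqref{gittins}. The last infimum is negative if $z>\gamma$, and it is at least $(1-z/\gamma)(cx)(\theta)>0$ if $z<\gamma$. Hence $\zeta(\theta)=\gamma$.
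\end{proof}

The classical MFG with $\varepsilon\ge0$ is the case $c=2$ and $P(\theta,\cdot)=\frac{\varepsilon}{2+\varepsilon}\mu$. So the function $\psi$ of \cite{GHS} is itself a Gittins index. The theorem also covers the standard model of a differentiated oligopoly.

\begin{corollary}\label{cor:gs}
Consider $N$ firms with price vector $\alpha_t1-\beta_tBq_t$. Assume that the demand matrix $B^{-1}$, which need not be symmetric, has nonpositive off-diagonal entries and positive row sums. Then in every market the unique equilibrium is given by \eqref{main}. A firm $i$ with $x_i>0$ runs out at time $\tau(\zeta(i))$, where $\zeta(i)$ is given by \eqref{gittins} with $c=\operatorname{diag}(B)$ and $P=(I+cB^{-1})^{-1}$.
\end{corollary}

\begin{proof}
A matrix with nonpositive off-diagonal entries and positive row sums is a nonsingular M-matrix. Such a matrix $Z$ has a nonnegative inverse with positive diagonal, and there are positive weights $\pi$ with $(Zg,g)_\pi>0$ for all $g\ne0$ \cite[Chapter 6]{BP}.

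Applying this to $B^{-1}$ and to $I+cB^{-1}$ gives $c>0$, $P\ge0$ and $P1=1-PcB^{-1}1<1$. From $I-P=PcB^{-1}$ we get $(I-P)^{-1}c=B+c=K$, which is \eqref{green}. Finally $K^{-1}=c^{-1}(I-P)$ is again such a matrix, so Assumption \ref{a1} holds for suitable weights $\pi$. The claims follow from Theorems \ref{thm:main} and \ref{thm:gittins} and Corollary \ref{cor:main}.
\end{proof}

The index \eqref{gittins} is nondecreasing in $x$. In this model, adding to the reserve of any one firm therefore never brings forward the exhaustion of any firm, on almost every path.

\subsection{Examples}

\subsubsection{A stochastic market in closed form}

Let $T<\infty$, and let $M$ be any c\`adl\`ag martingale with values in $[\delta,1]$ for some $\delta>0$. Take $\alpha_t=(T-t)^+$ and $\beta_t=M_t^2$, and put $\Lambda_t:=\int_0^tM_s^{-1}ds$. We claim that
\[
w_t(z)=\frac{(\sqrt{2z}-\Lambda_t)^+}{M_t}\qquad\text{for }z\le T^2/2 .
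\]
Denote the right-hand side by $\hat w$. It exhausts the reserve $z$ at the time $\hat\tau:=\Lambda^{-1}(\sqrt{2z})\le T$. Integration by parts shows that
\[
Y_t:=T-t\wedge\hat\tau-M_t(\sqrt{2z}-\Lambda_t)^+
\]
is a bounded martingale with $Y_\infty=T-\hat\tau\ge0$. Moreover $\alpha-\beta\hat w\le Y$, with equality before $\hat\tau$. Hence every $h\in C(z)$ satisfies
\[
\ip{a-\hat w}{h}\le\E\Big[Y_\infty\int_0^\infty h_t\,dt\Big]\le z\,\E Y_\infty,
\]
with equality for $h=\hat w$. This proves the claim.

By Theorem \ref{thm:mfg}, a producer in the classical MFG with $\psi(x)\le T^2/2$ uses the rate
\[
q^*_t(x)=\frac1{M_t}\int_0^x\frac{\one_{\{2\psi(y)>\Lambda_t^2\}}}{\sqrt{2\psi(y)}}\,dy,
\]
and runs out when $\Lambda$ reaches $\sqrt{2\psi(x)}$.

\subsubsection{The deterministic model}

Let $\alpha_t=e^{-rt}\one_{\{t\le T\}}$ and $\beta_t=e^{-rt}$ with $r>0$ and $T\le\infty$. Then $w_t(z)=(1-\lambda e^{rt})^+\one_{\{t\le T\}}$, where $\lambda\ge0$ is fixed by $\int w_t(z)\,dt=z\wedge T$. Put $\phi(t):=t-(1-e^{-rt})/r$ and $t_z:=\phi^{-1}(z)\wedge T$. Differentiation gives
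\[
m_t(z)=\frac{re^{rt}}{e^{rt_z}-1}\,\one_{\{t<t_z\}}\one_{\{z<T\}} .
\]
For $T=\infty$, Theorem \ref{thm:mfg} returns the production rates and the exhaustion times $\phi^{-1}\circ\psi$ of \cite{GHS}. For $T<\infty$, the terminal mean production rate is characterized there by an additional fixed point equation. Our formula gives it directly:
\[
Q^*_{T-}=\frac r{1-e^{-rT}}\int_{\chi(\phi(T))}^{\chi(T)}S_\mu(y)\,dy .
\]

\subsubsection{A homogeneous good}

Let $N$ firms sell at the common price $\alpha_t-\beta_tQ_t$, where now $Q=\sum_jq(j)$, in an arbitrary market. With counting measure, $(Kf)(i)=f(i)+\sum_jf(j)$ is coercive and $e_A=\one_A/(1+|A|)$. As in Theorem \ref{thm:mfg}, $u(z,i)=x_i\wedge\chi_N(z)$, where $\chi_N$ is the inverse of $y\mapsto y+\sum_jx_j\wedge y$. Firm $i$ therefore runs out at time
\[
\tau\Big(x_i+\sum_{j=1}^Nx_i\wedge x_j\Big).
\]
Total one-period output is $z-\chi_N(z)$. By \eqref{iso}, the expected total surplus is
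\[
\E\int_0^\infty\big(\alpha_tQ^*_t-\tfrac12\beta_t(Q^*_t)^2\big)dt=\frac12\int\big(z^2-\chi_N(z)^2\big)\,\nu(dz).
\]
A transfer of reserves from a larger firm to a smaller one that preserves their order can only lower $\chi_N$. Such a transfer never reduces expected surplus, whatever the law of demand.

\end{document}
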